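# Sharpness-Aware Minimization Delays the Squeezing Effect Only Linearly in Its Radius for Fixed Features and Power-Law Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative-gradient updates in Direct Preference Optimization (DPO) push probability onto the most likely token, which is known as the *squeezing effect*. Luo et al. (2026) showed that one small step of Sharpness-Aware Minimization (SAM) moderates it. We determine how far this benefit extends over a whole run in their model, which has one context, fixed features and plain gradient steps.

Suppose the non-rejected tokens initially follow a law $\omega$ with a power tail of exponent $\alpha>1$, and each must keep a fraction $\lambda$ of its conditional probability throughout training. Allow logit-space radii up to $R$ and steps up to $1$, with at least $R$ such tokens. As $R\to\infty$, the largest attainable drop in the rejected token's log-odds is
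$$\Big(\frac{1-\lambda}{\sqrt{1+\lambda^2\|\omega\|^2}}+o(1)\Big)R .$$
A constant radius attains this value, and no adaptive schedule beats it.

For distinct initial probabilities and non-summable steps at most $1/R$, we also show that $k\ge2$ tokens can survive only if $R>\sqrt{k(k+1)}$. This threshold is sharp. In the same regime, exact min-max SAM leaves one survivor at every radius, while a non-gradient perturbation of logarithmic size preserves all tokens.

## 1 Introduction

DPO (Rafailov et al., 2023) trains a language model to favor a preferred response over a rejected one. The rejected response contributes a negative gradient. Ren and Sutherland (2025) showed that this gradient moves probability toward the most likely remaining token, often at the expense of all the others.

Luo et al. (2026) proposed SAM (Foret et al., 2021), restricted to the output layer, as a remedy. Their Corollary 3.6 compares one step of SAM with one step of gradient descent (GD), for small step size and radius. Under SAM the leading competitor grows less and, under an extra condition, the rejected token also decays less.

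A smaller learning rate also slows both changes. To measure what SAM contributes, one should therefore ask how much suppression of the rejected token is possible at a given amount of squeezing. *How much can SAM achieve over a whole run, with the best radius schedule?*

We answer this question in the model of Luo et al., using the exact discrete update. Below, $R$ bounds the radius in logit space.

- **The optimal trade-off.** For power tails of exponent $\alpha>1$, at least $R$ tokens and steps at most $1$, we find the best trade-off between suppression and squeezing as $R\to\infty$. It is linear in $R$, with an explicit constant below one (Theorem 3.2).
- **The radius needed to keep a token.** For distinct probabilities and non-summable steps at most $1/R$, the $k$-th token needs $R>\sqrt{k(k+1)}$, which is sharp (Theorem 3.3). Under a decay condition, a token with initial probability $\pi_k$ has critical radius $\sqrt{k(k-1)}\log\frac1{k\pi_k}$, up to an explicit error (Theorem 3.4).
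- **The role of the direction.** Solving SAM's inner problem exactly makes a strictly leading token absorb all the mass, at every radius. A different direction removes squeezing with an exponentially smaller radius than SAM needs on power laws with $\alpha>1$ (Theorem 3.6).

## 2 Preliminaries

### 2.1 Preference optimization

For a prompt $x$, responses $y^+,y^-$ and $\beta>0$, the DPO loss of a policy $P_W$ is
$$-\log\sigma\Big(\beta\log\frac{P_W(y^+\mid x)}{P_{\rm ref}(y^+\mid x)}-\beta\log\frac{P_W(y^-\mid x)}{P_{\rm ref}(y^-\mid x)}\Big),$$
where $\sigma$ is the logistic function. Each token of $y^-$ thus contributes a positive multiple of the gradient of its log-probability.

### 2.2 Sharpness-aware minimization

For an objective $\mathcal L$ and radius $\rho$, SAM descends along the gradient evaluated at $W+\rho\nabla\mathcal L/\|\nabla\mathcal L\|$. This point maximizes the linearization of $\mathcal L$ over the ball of radius $\rho$. We say *exact SAM* when a true maximizer is used instead. Unmarked norms are Euclidean or Frobenius, and logarithms are natural.

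## 3 Limits of SAM in logit space

### 3.1 Setting

The tokens are $0,1,\dots,n$, with $n\ge2$, and token $0$ is rejected. A fixed feature $\phi\neq0$ gives logits $z=W\phi$, probabilities $p=\mathrm{softmax}(z)$ and residual $g=p-\mathbf e_0$. SAM on the objective $\log p_0$, with learning rates $\eta_t\ge0$ and radii $\rho_t\ge0$, reads
$$z(t+1)=z(t)+h_t\big(\mathrm{softmax}(z(t)+\boldsymbol\epsilon_t)-\mathbf e_0\big),\tag{1}$$
$$\boldsymbol\epsilon_t=-r_t\,g(t)/\|g(t)\|,\tag{2}$$
where $h_t=\eta_t\|\phi\|^2$ and $r_t=\rho_t\|\phi\|$. This is the negative-gradient update of Luo et al., with the sign of the radius that they recommend.

For $R\ge1$ we consider three classes of runs.

- An **$R$-run** has $0\le r_t\le R$ and $0\le h_t\le1$. Both may depend arbitrarily on the trajectory.
- It is **slow** if $h_t\le1/R$ and $\sum_th_t=\infty$.
- It is **constant** if $r_t=R$ and $h_t=h\in(0,1/R]$ for all $t$.

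Let $q_i=p_i/(1-p_0)$, $1\le i\le n$, be the conditional distribution of the non-rejected tokens. Write $\pi=q(0)$, ordered so that $\pi_1\ge\dots\ge\pi_n$. The **suppression** is
$$S(t)=\log\frac{p_0(0)}{1-p_0(0)}-\log\frac{p_0(t)}{1-p_0(t)}.$$
A run has **retention $\lambda$ up to time $T$** if $q_i(t)\ge\lambda\pi_i$ for all $i\ge1$ and $t\le T$. Token $i$ **dies** if $q_i(t)\to0$, and **survives** otherwise.

### 3.2 Theory

The analysis starts from an exact form of the update. We write $\Delta$ for the change in one step and omit the time when it is fixed. All proofs are in Appendix A.

**Proposition 3.1 (Exact dynamics).** Let $s=r_t/\sqrt{1+\|q\|^2}$. Under (1) and (2), there is $a\in[0,h_t]$ such that
$$\Delta z_0=-a,\qquad \Delta z_i=a\,\frac{q_ie^{-sq_i}}{\sum_{j\ge1}q_je^{-sq_j}}\quad(i\ge1).$$

The function $q\mapsto qe^{-sq}$ peaks at $1/s$. SAM therefore nearly freezes tokens far above this level, and treats tokens far below it as GD does. Only a limited number of tokens can be frozen at once, which leads to our main result.

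**Theorem 3.2 (Optimal trade-off).** Fix $\lambda\in(0,1)$ and a nonincreasing probability sequence $\omega$ with $i^\alpha\omega_i\to c\in(0,\infty)$, where $\alpha>1$. Let $n\ge R$ and $\pi_i=\omega_i/\sum_{j\le n}\omega_j$. Let $S^*$ be the supremum of $S(T)$ over all $T$ and all $R$-runs with retention $\lambda$ up to time $T$. Then
$$\lim_{R\to\infty}\frac{S^*}{R}=F:=\frac{1-\lambda}{\sqrt{1+\lambda^2\|\omega\|^2}},$$
uniformly in $n\ge R$ and in $p_0(0)$. Every constant run reaches suppression $(F-o(1))R$ with retention $\lambda$.

GD reaches only $O(1)$ suppression in this setting (Appendix A.5), so the gain from SAM cannot be reproduced by lowering the learning rate. On the other hand, $F<1$ for every $\lambda$: asymptotically, each unit of radius buys less than one nat.

Informally, a constant run lifts tail tokens one after another until they freeze. Each absorbs about $L=(\alpha-1)\log R$ nats and then holds probability about $L/s$. The mass available for this is $1-\lambda$, so the total absorbed is about $(1-\lambda)s$. At that point $s\approx R/\sqrt{1+\lambda^2\|\omega\|^2}$.

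We next ask what remains when training continues indefinitely. The first bound needs no tail assumption.

**Theorem 3.3 (Sharp bound on the number of survivors).** Let $2\le k\le n$.

1. If $\pi$ is strictly decreasing and $R\le\sqrt{k(k+1)}$, then tokens $k,\dots,n$ die in every slow $R$-run.
2. If $R>\sqrt{k(k+1)}$ and $h\in(0,1/R]$, there is a nonempty open set of initial logits, with $\pi$ strictly decreasing, from which the constant run has $q(t)\to(1/k,\dots,1/k,0,\dots,0)$.

In particular, without ties, slow runs collapse onto a single token up to radius $\sqrt6$. The examples in part 2 have $k$ nearly tied tokens. When the probabilities decay, the required radius can be much larger.

**Theorem 3.4 (Critical radius of a token).** Let $2\le k\le n$, $c_k=\sqrt{k(k-1)}$ and $\ell=\log\frac1{k\pi_k}\ge0$.

1. Token $k$ survives in every constant run with
$$R\ge c_k\ell+k\big(2\log(2+\ell)+24\big).$$
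2. Suppose $\pi$ is strictly decreasing and $m\pi_m\ge k\pi_k$ for all $k/2\le m<k$. Then token $k$ dies in every slow $R$-run with
$$R\le c_k\ell-k\big(5\log(2+\ell)+6\big).$$

The ratio of the two thresholds tends to one as $\ell\to\infty$, uniformly in $k$ and $n$.

**Corollary 3.5.** Let $n\ge R$ and $R\to\infty$. The largest number of survivors in a slow $R$-run is

- $(1+o(1))\,R/((\alpha-1)\log R)$ if $\pi_i\propto i^{-\alpha}$ with fixed $\alpha>1$;
- $(1+o(1))\sqrt{R/\gamma}$ if $\pi_i\propto e^{-\gamma i}$ with fixed $\gamma>0$.

Every constant run attains these asymptotics.

Finally, we keep the update (1) and change the perturbation (2).

**Theorem 3.6 (Other perturbations).** Consider (1) with $\|\boldsymbol\epsilon_t\|\le R$, $0\le h_t\le h\le1$ and $\sum_th_t=\infty$.

1. *Exact SAM.* Let $\boldsymbol\epsilon_t$ maximize $\log p_0$ over a ball of radius $r_t\le R$ around $z(t)$. If $\pi_1>\pi_2$, then $q_1(t)\to1$ for every $R$. In the setting of Theorem 3.2, the suppression at retention $\lambda$ is $O(R/\log R)$.
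2. *A non-gradient direction.* Let $\boldsymbol\epsilon_t=R\,\mathbf e_I$, where $I\ge1$ minimizes $q_i(t)/\pi_i$. If $R\ge\log(2n/\pi_n)+2$, then $S(t)\to\infty$ and
$$e^{-2h}\le q_i(t)/\pi_i\le e^{2h}\qquad\text{for all } i\ge1,\ t\ge0.$$
3. *Any direction.* If $\sqrt2R<\log(\pi_1/\pi_n)$, token $n$ dies for every choice of perturbations.

By part 1, SAM's ability to keep several tokens alive comes from linearizing the inner problem. Minimizing the sharpness-aware objective itself does not have this effect.

Parts 2 and 3 show that SAM's direction is far from optimal. For $\pi_i\propto i^{-\alpha}$ with $\alpha>1$, slow SAM runs need radius $(1+o(1))(\alpha-1)n\log n$ to keep all $n$ tokens. With a free choice of direction, radius $\Theta(\log n)$ is necessary and sufficient.

### 3.3 From theory to practice

In DPO, the radius and step seen by one context depend on the rest of the batch. Our negative results allow arbitrary schedules, so they cover this dependence for an isolated context.

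**Proposition 3.7.** Train a linear softmax head with fixed features on the minibatch-averaged DPO loss, using SAM with radius $\rho$ and plain gradient steps of size $\eta$. Suppose a context occurs exactly once in the data, inside a rejected response, and its feature $\phi\ne0$ is orthogonal to all other context features. Then its logits follow (1) and (2) with
$$0\le r_t\le\rho\|\phi\|,\qquad 0\le h_t\le\eta\beta\|\phi\|^2 .$$

The negative results apply to such a context whenever their other hypotheses hold. For scale, Luo et al. tune $\rho\le10^{-3}$, so exceeding radius $\sqrt6$ would require $\|\phi\|>2400$. Their experiments use AdamW and trainable features, which our theorems do not cover.

## 4 Related work

**Squeezing effect.** Ren and Sutherland (2025) established the one-step effect for GD, and Razin et al. (2025) related likelihood displacement to the geometry of embeddings. The closest work to ours is Luo et al. (2026), whose model and sign rule we adopt. Their SAM guarantee concerns one step with radius proportional to $\sqrt{|\eta|}$. We know of no earlier trade-off or survivor count for SAM in this model. Other remedies change the objective or gate its gradient (Pipano et al., 2026; Mouiche and Bahi, 2026). In unlearning, Dong et al. (2024) distill toward a target in which only one logit is lowered. Theorem 3.6(2) pursues the same goal through the perturbation alone.

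**Softmax dynamics.** Varre et al. (2026) prove order preservation and one-hot limits for gradient flow in a value–softmax model, using a potential built from negative exponentials of the logits. Benhaim et al. (2026) integrate cross-entropy gradient flow under Zipf's law in terms of the reciprocal normalizer. Our variables $e^{-z_i}$ and our change of time are close to these devices. Neither analysis concerns SAM.

**Sharpness-aware minimization.** Wen et al. (2022) showed that worst-direction and ascent-direction sharpness induce different biases near minimizers. Theorems 3.3 and 3.6 separate exact from linearized SAM at finite radius, for an objective with no minimizer. Baek et al. (2024) isolated SAM's effect through the logits. Moon et al. (2026) found that SAM can favor minor coordinates as a result of depth, whereas our model is linear.

## 5 Conclusion

In the fixed-feature model, SAM postpones squeezing by an amount linear in its radius for power tails with $\alpha>1$. Under slow runs without ties, it preserves only a number of tokens bounded in terms of the radius. On such power laws, scheduling the radius gives no first-order gain, while changing the direction gives an exponential one. The trade-off for heavier tails, correlated features and adaptive optimizers is not addressed here.

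## Appendix A: Proofs

### A.1 Notation and basic lemmas

Token sums run over $i\ge1$. Shift all logits so that $e^{z_i(0)}=\pi_i$, and put
$$y_i=e^{z_i},\qquad Z=\sum_iy_i,\qquad A=\sum_i\log(y_i/\pi_i).$$
Then $q_i=y_i/Z$. A tilde denotes evaluation at the perturbed logits. For any perturbation, (1) gives
$$\Delta z_0=-a,\qquad\Delta z_i=a\tilde q_i,\qquad a=h_t(1-\tilde p_0).\tag{3}$$
Hence each $y_i$ is nondecreasing, $Z\ge1$, $\Delta A=a$ and $S=A+\log Z$.

**Lemma A.1.** Consider (1) with $\|\boldsymbol\epsilon_t\|\le R$ and $\sum_th_t=\infty$. Then $A\to\infty$ and $Z\to\infty$. Moreover, let $d=z_i-z_j$ with $i,j\ge1$. If there is $\Gamma>1$ such that $\Delta z_i\ge\Gamma\Delta z_j$ whenever $d\ge d(0)$, then token $j$ dies.

*Proof.* The odds $p_0/(1-p_0)$ never increase, and the perturbation multiplies them by at most $e^{2R}$. So $1-\tilde p_0$ is bounded away from zero. Thus $A\to\infty$, which forces $Z\to\infty$.

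For the second claim, induction shows that $d$ is nondecreasing and that $d(t)-d(0)\ge(\Gamma-1)(z_j(t)-z_j(0))$. If $z_j$ is bounded, then $q_j=y_j/Z\to0$. Otherwise $q_j\le e^{-d}\to0$. ∎

**Proof of Proposition 3.1.** We have $g=(1-p_0)(-1,q_1,\dots,q_n)$. So (2) shifts $z_i$ by $-sq_i$ for $i\ge1$, and $\tilde q_i\propto q_ie^{-sq_i}$. Apply (3). ∎

For an $R$-run, define
$$w_i=e^{-sq_i}\le1,\qquad\delta_t=\frac{a}{\sum_jy_jw_j},\qquad\tau(t)=\sum_{t'<t}\delta_{t'} .$$
Also let $\|v\|_*=(\|v\|_1^2+\|v\|^2)^{1/2}$, a norm that is monotone on nonnegative vectors. Then
$$\Delta z_i=\delta_ty_iw_i,\qquad sq_i=r_ty_i/\|y\|_* .\tag{4}$$

**Lemma A.2.** In every $R$-run:

- (a) $\delta_tw_i(1-\Delta z_i/2)\le-\Delta(1/y_i)\le\delta_tw_i$. In particular, $1/y_i(t)\ge1/\pi_i-\tau(t)$.
- (b) $\sum_t\delta_t\sum_iq_i(t)^2w_i(t)\le e$.
- (c) If $q_i\le q_j\le1/R$, then $\Delta z_i\le\Delta z_j$.
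- (d) If all $h_t\le1/R$, ties and strict inequalities among $q_1,\dots,q_n$ are preserved.

*Proof.* (a) We have $-\Delta(1/y_i)=(1-e^{-\Delta z_i})/y_i$. Use (4) and $x-x^2/2\le1-e^{-x}\le x$.

(b) We have $\Delta Z\ge\sum_iy_i\Delta z_i=\delta_tZ^2\sum_iq_i^2w_i$ and $Z(t+1)\le eZ(t)$. Thus $-\Delta(1/Z)\ge e^{-1}\delta_t\sum_iq_i^2w_i$. Sum over $t$ and use $Z(0)=1$.

(c) The function $qe^{-sq}$ increases on $[0,1/R]$.

(d) Ties persist by symmetry. If $d=z_i-z_j>0$, then $q_i-q_j=q_i(1-e^{-d})\le d$, so
$$\Delta z_i=e^{d-s(q_i-q_j)}\Delta z_j\ge(1-Rd)\Delta z_j .$$
Since $\Delta z_j<1/R$, this gives $\Delta d>-d$. ∎

### A.2 Proof of Theorem 3.2

Put $L=(\alpha-1)\log R$ and $k(\xi)=\lfloor\xi R/L\rfloor$. For fixed $\xi,\xi'>0$, the tail assumption gives
$$\pi_{k(\xi)}=R^{-\alpha+o(1)},\qquad\frac{\pi_{k(\xi')}}{\pi_{k(\xi)}}\to\Big(\frac{\xi}{\xi'}\Big)^\alpha,\qquad\sum_{i>k(\xi)}\pi_i=O\big(k(\xi)\pi_{k(\xi)}\big)=o(1).$$
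Also $k(\xi)=o(n)$, $\pi_n/\pi_{k(\xi)}\to0$ and $\|\pi\|\to\|\omega\|$. All estimates below are for large $R$, and are uniform in the time, the run, $n$ and $p_0(0)$.

**No schedule exceeds $F$.** Fix $F<\xi_1<\xi_2<\xi_3<\xi_4$. Put $k_j=k(\xi_j)$ and $U=1/\pi_{k_3}$. Consider an $R$-run with retention $\lambda$ up to time $T$. We first show that $\tau(T)<U$. Suppose not, and let $T'\le T$ be the first time with $\tau(T')\ge U$.

*(1) Bounds while $\tau<U$.* At any $t\le T$ with $\tau(t)<U$, Lemma A.2(a) gives
$$y_i\le\frac{\pi_i}{1-U\pi_i}\qquad\text{whenever }U\pi_i<1.\tag{5}$$
Hence $y_n\le(1+o(1))\pi_n$, and retention of token $n$ yields $Z\le2/\lambda$.

For $2k_3<i\le3k_3$, we have $y_i=\Theta(1/U)=o(1/R)$, so $w_i\ge1/2$. Since $\sum_i\delta_ty_iw_i\le1$, it follows that $\delta_t\le\bar\delta$ for some $\bar\delta=O(U/k_3)$.

*(2) The first $k_2$ tokens become large.* Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)e^{-\varepsilon}>(\xi_2/\xi_3)^\alpha$. Let $t_1$ be the first time with $\tau\ge(1-\varepsilon)U$. Then $\tau(t_1)\le(1-\varepsilon)U+\bar\delta<U$, so $t_1<T'$.

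For $i\le k_2$, summing Lemma A.2(a) and using $y_i(t_1)\le2/\lambda$ gives
$$\sum_{t<t_1}\delta_tw_i\le\frac1{\pi_i}+\frac{\bar\delta}2\log\frac2{\lambda\pi_i}\le\big((\xi_2/\xi_3)^\alpha+o(1)\big)U.$$
So $w_i<e^{-\varepsilon}$ at some time before $t_1$, and at that time $y_i\ge q_i>\varepsilon/R$. Since $y_i$ is nondecreasing,
$$q_i(t)\ge\frac{\varepsilon\lambda}{2R}\qquad(i\le k_2,\ t_1\le t<T').\tag{6}$$

*(3) They cannot all be frozen.* Fix $t_1\le t<T'$. The numbers $q_i-\lambda\pi_i$ are nonnegative and sum to $1-\lambda$, so at most $k_1$ of them exceed $(1-\lambda)/k_1$. Only $O(R^{1/\alpha})$ tokens have $\pi_i>1/R$. Hence at least $(k_2-k_1)/2$ tokens $i\le k_2$ satisfy
$$q_i\le\frac{1-\lambda}{k_1}+\frac1R.$$
Retention also gives $s\le R/\sqrt{1+\lambda^2\|\pi\|^2}$. So these tokens have $sq_i\le(F/\xi_1+o(1))L$. Together with (6),
$$\sum_iq_i^2w_i\ge R^{-1-(\alpha-1)F/\xi_1-o(1)}.$$
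Moreover, $\sum_{t_1\le t<T'}\delta_t\ge\varepsilon U-\bar\delta=R^{\alpha+o(1)}$. Lemma A.2(b) now gives
$$e\ge R^{(\alpha-1)(1-F/\xi_1)-o(1)},$$
which is false for large $R$. Thus $\tau(T)<U$.

*(4) Total suppression.* The bounds of step (1) now hold at time $T$. For $i>k_4$, the quantity $U\pi_i$ is bounded away from $1$, so (5) gives $\log(y_i/\pi_i)=O(U\pi_i)$. These terms sum to $O(k_4)=o(R)$. By concavity of the logarithm,
$$\sum_{i\le k_4}\log\frac{y_i}{\pi_i}\le k_4\log\frac{Z}{k_4\pi_{k_4}}=(\xi_4+o(1))R.$$
Hence $S(T)=A+\log Z\le(\xi_4+o(1))R$. Since $\xi_4>F$ was arbitrary, $\limsup S^*/R\le F$.

**Constant runs attain $F$.** Now fix $0<\xi_1<\xi_2<F$. The continuous function $b\mapsto b/\sqrt{(1+b)^2+\|\omega\|^2}$ equals $F$ at $b=1/\lambda-1$. We can therefore choose $b\in(0,1/\lambda-1)$ and $N$ with
$$\sqrt{(1+b)^2+\|\omega\|^2}<N<b/\xi_2.$$
Put $k=k(\xi_2)$ and $\theta=b/k$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)e^{-\varepsilon}>(\xi_1/\xi_2)^\alpha$. Let $T$ be the first time with $y_k\ge\pi_k/\varepsilon$, or $T=\infty$ if there is none. Up to time $T$ we have $y_k\le e\pi_k/\varepsilon=o(1/R)$.

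*(1) Retention.* We show by induction that $\|y(t)\|_*\le N$ for every finite $t\le T$. Assume this at all earlier times. At each of those times, $y_kw_k\ge\pi_k/2$. By (4) and $R\theta/N\ge1$, any token with $y_i\ge\theta$ has
$$y_iw_i\le\theta e^{-R\theta/N}=R^{-1-(\alpha-1)b/(N\xi_2)+o(1)}=o(\pi_k),$$
where the last step uses $b>N\xi_2$. So such a token has $\Delta z_i\le\kappa\Delta z_k$, for some $\kappa=o(1)$ independent of the time. A token that crosses $\theta$ overshoots by a factor of at most $e^h$. Hence
$$y_i(t)\le e^h(e/\varepsilon)^\kappa\max(\pi_i,\theta)=(1+o(1))\max(\pi_i,\theta).$$
We use this for $i\le k$. For $i>k$, Lemma A.2(c,d) gives $\Delta z_i\le\Delta z_k$, so
$$\sum_{i>k}y_i(t)\le\frac e\varepsilon\sum_{i>k}\pi_i=o(1).$$
Since $k\theta=b$ and $k\theta^2\to0$, we obtain
$$Z(t)\le1+b+o(1)<1/\lambda,\qquad\|y(t)\|^2\le\|\omega\|^2+o(1).$$
This closes the induction. It also gives $q_i=y_i/Z\ge\lambda\pi_i$ up to time $T$. By Lemma A.1, $Z\to\infty$, so $T$ is finite.

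*(2) Suppression.* Lemma A.2(a) gives $\tau(T)\ge(1-\varepsilon)/\pi_k$. For $i\le k(\xi_1)$ it also gives
$$(1-h/2)\sum_{t<T}\delta_tw_i\le\frac1{\pi_i}\le\frac{(\xi_1/\xi_2)^\alpha+o(1)}{\pi_k}.$$
So $w_i<e^{-\varepsilon}$ at some time before $T$, and $y_i(T)\ge\varepsilon/R$. All terms of $A$ are nonnegative, and $\pi_i=R^{-\alpha+o(1)}$ for $k(\xi_1)/L\le i\le k(\xi_1)$. Therefore
$$S(T)\ge\sum_{k(\xi_1)/L\le i\le k(\xi_1)}\log\frac{\varepsilon}{R\pi_i}=(\xi_1+o(1))R.$$
Since $\xi_1<F$ was arbitrary, the theorem follows. ∎

### A.3 Proof of Theorem 3.3

**Part 1.** The strict order persists by Lemma A.2(d). Put $d=z_{k-1}-z_k$ and $m=(q_{k-1}+q_k)/2$. The $k$ largest probabilities have mean at least $m$, so $m\le1/k$ and $\|q\|^2\ge km^2$. Hence
$$sm\le\frac{Rm}{\sqrt{1+km^2}}\le\frac R{\sqrt{k(k+1)}}\le1.$$
Since $q_{k-1}-q_k=2m\tanh(d/2)$, Proposition 3.1 gives
$$\Delta z_{k-1}\ge e^{\,d-2\tanh(d/2)}\,\Delta z_k.$$
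The exponent is positive and increasing for $d>0$. By Lemma A.1 token $k$ dies, and by the ordering so do all later tokens.

**Part 2.** Use the coordinates $d_i=z_i-z_k$ for $1\le i<k$, and $x_j=e^{z_j-z_k}$ for $j=0$ and $j>k$. One step multiplies $x_j$ by $e^{\Delta z_j-\Delta z_k}$, and multiplies $d_i$ by
$$1+\Delta z_k\,\frac{\exp\big(d_i-sq_k(e^{d_i}-1)\big)-1}{d_i}.$$
These factors extend continuously to the origin. There $q$ is uniform on $k$ tokens, $a=h$, and $s=R/\sqrt{1+1/k}\in(k,R)$. The limiting factors for $x_0$, for $x_j$ with $j>k$, and for $d_i$ are
$$e^{-h-h/k},\qquad e^{-h/k},\qquad1-\frac hk\Big(\frac sk-1\Big).$$
All lie in $(0,1)$. A small box around the origin is therefore invariant, and within it every coordinate tends to zero geometrically. The box contains an open set of logits with $z_1>\dots>z_n$. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

**Part 1.** Put $x_i=y_i/y_k$, so that $q_k=1/\|x\|_1$. By (4),
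$$\frac{\Delta z_i}{\Delta z_k}=x_i\exp\Big(-\frac{R(x_i-1)}{\|x\|_*}\Big).\tag{7}$$
We show that $x$ stays bounded.

*(1) The tail.* Let $X=\sum_{i\ge k}x_i$. If $q_k\le1/R$, then $X$ does not increase, by Lemma A.2(c,d). Otherwise $X\le1/q_k<R$, and its next value is at most $eR$. Hence $X(t)\le\max(X(0),eR)$.

*(2) The head.* Put
$$\nu=R/k\ge24,\qquad B=1/\pi_k+eR,\qquad M=\nu B/k=\nu(e^\ell+e\nu).$$
We prove by induction that $x_i(t)\le\max(x_i(0),e^hM)$ for all $i<k$.

Assume this at time $t$. Then $x$ is coordinatewise at most $e^hM\mathbf 1_{\{i<k\}}$ plus a nonnegative vector of $\ell_1$ norm at most $B$. Since $\|\mathbf 1_{\{i<k\}}\|_*=c_k$ and $e^h\le1+2/R$,
$$\|x\|_*\le e^hMc_k+\sqrt2B\le M(c_k+3k/\nu).$$
Also $\frac{M\log M}{M-1}\le1+\log M\le\ell+2\log\nu+3$, and $\ell\le R/c_k\le\sqrt2\nu$. Therefore
$$\|x\|_*\frac{\log M}{M-1}\le\Big(c_k+\frac{3k}\nu\Big)(\ell+2\log\nu+3)\le c_k\ell+k(2\log\nu+17)\le R.\tag{8}$$
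For the last inequality, let $\nu_0=c_k\ell/k+2\log(2+\ell)+24$. Then $\nu\ge\nu_0$ and $\nu_0\le13(2+\ell)$, so
$$\nu-2\log\nu\ge\nu_0-2\log\nu_0\ge c_k\ell/k+17.$$

The function $\log x/(x-1)$ decreases for $x>1$. By (7) and (8), a coordinate $x_i\ge M$ does not increase. A coordinate below $M$ is at most $e^hM$ after the step. This closes the induction, and $\inf_tq_k(t)>0$.

**Part 2.** If $\ell<8$, the stated bound on $R$ is negative and there is nothing to prove. So assume $\ell\ge8$, and note that $R\le k\ell$. Suppose token $k$ survives. Theorem 3.3 gives $R>k$.

Put $b=\lceil k/\ell\rceil$, $m=k-b$ and $j=k-2b+1$. If $k\le\ell$ then $j=m=k-1$, and otherwise $b\le k/4$. In both cases $1\le j\le m$ and $m\ge k/2$. The decay condition gives $\pi_k/\pi_m\le1-b/k$.

*(1) Total time.* Since $w_1\ge e^{-R}$, Lemma A.2(a) shows that $\tau_\infty=\sum_t\delta_t$ is finite. Survival and $Z\to\infty$ force $y_k\to\infty$, so $\tau_\infty\ge1/\pi_k=ke^\ell$. Write $\mathbb E$ for the time average with weights $\delta_t/\tau_\infty$.

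*(2) Token $m$ is large on average.* By Lemma A.2(a),
$$\Big(1-\frac1{2R}\Big)\mathbb E w_m\le\frac1{\pi_m\tau_\infty}\le1-\frac bk.$$
Since $R>k$ and $w_m\le1$, this gives $\mathbb E w_m\le1-b/(2k)$. Using $1-w_m\le Rq_m$ and $b\ge k/\ell$, we get $\mathbb Eq_m\ge1/(2\ell R)$.

*(3) Combining the bounds.* The ordering gives $q_j\le1/j$ and $\|q\|^2\ge jq_j^2$. Each of the $b$ tokens $j\le i\le m$ therefore has $q_i\ge q_m$ and
$$sq_i\le\frac{Rq_j}{\sqrt{1+jq_j^2}}\le\frac R{c_{j+1}}.$$
By Lemma A.2(b) and Jensen's inequality,
$$e\ge\tau_\infty\,b\,e^{-R/c_{j+1}}(\mathbb Eq_m)^2\ge\frac{e^{\ell-R/c_{j+1}}}{4\ell^5}.$$
So $R\ge c_{j+1}(\ell-5\log\ell-3)$.

The derivative of $\sqrt{x(x-1)}$ is below $3/2$ for $x\ge2$, and $k-(j+1)=2(b-1)\le2k/\ell$. Hence $c_k-3k/\ell\le c_{j+1}\le k$, and
$$R\ge c_k\ell-k(5\log\ell+6).$$
This contradicts the assumed bound on $R$. ∎

**Proof of Corollary 3.5.** By Lemma A.2(d), the survivors form an initial segment of the tokens. For $\pi_i\propto i^{-\alpha}$, the decay condition holds and $\ell=(\alpha-1)\log k+O(1)$. Both thresholds in Theorem 3.4 are then $(1+o(1))(\alpha-1)k\log k$. For $\pi_i\propto e^{-\gamma i}$, the condition holds for $k\ge2/\gamma$, and both thresholds are $(1+o(1))\gamma k^2$. Inverting these expressions gives the claim. ∎

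### A.5 Proof of Theorem 3.6

**Part 1.** The gradient of $\log p_0$ is $-g$, which never vanishes. The optimality condition on the ball therefore gives $\boldsymbol\epsilon_t=-r_t\tilde g/\|\tilde g\|$. Thus $\tilde z_i=z_i-\tilde s\tilde q_i$ for $i\ge1$, with $0\le\tilde s\le R$, and
$$z_i-z_j=\log(\tilde q_i/\tilde q_j)+\tilde s(\tilde q_i-\tilde q_j).$$
So $\tilde q$ is ordered like $z$, and by (3) this order persists. If $d=z_1-z_j>0$, then $\tilde q_1-\tilde q_j\le\log(\tilde q_1/\tilde q_j)$, which gives $\Delta z_1\ge e^{d/(1+R)}\Delta z_j$. By Lemma A.1, every token $j\ge2$ dies when $\pi_1>\pi_2$.

Now take the setting of Theorem 3.2, with retention $\lambda$ up to time $T$. The ordering gives $\tilde q_n\le1/n\le1/R$. Also
$$\tilde q_1\ge q_1e^{-\tilde s\tilde q_1}\ge\lambda\pi_1e^{-R\tilde q_1},$$
which forces $\tilde q_1\ge(\log R)/(2R)$ for large $R$. By (3), $z_1-z_n$ rises by at least $A(T)(\frac12\log R-1)/R$. Retention of token $n$ bounds this rise by $\log\frac1{\lambda\pi_1}$. Hence $A(T)=O(R/\log R)$. Finally,
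$$\log Z(T)\le\log\frac{y_n(T)}{\lambda\pi_n}\le\frac{A(T)}n+\log\frac1\lambda,$$
so $S(T)=O(R/\log R)$. For GD we have $\tilde q_1=q_1\ge\lambda\pi_1$, and the same argument gives $S(T)=O(1)$.

**Part 2.** Let $b_i=\log(y_i/\pi_i)$ and $D=\max_ib_i-\min_ib_i$. Then $e^{-D}\le q_i/\pi_i\le e^D$, and the selected token $I$ minimizes $b_i$. We prove $D(t)\le2h$ by induction.

Assume the bound at all times before $t$. At each of them, every $j\ne I$ has
$$\tilde q_j\le\frac{q_j}{e^Rq_I}\le\frac{e^{2-R}}{\pi_n}\le\frac1{2n}.$$
Let $j$ maximize $b_j(t)$. Let $t_0<t$ be the last time $j$ was selected, or $t_0=0$ if it never was. In either case $b_j(t_0)=\min_ib_i(t_0)$.

Put $G=b_j(t)-b_j(t_0)$. Each $b_i$ is nondecreasing, so $D(t)\le G$ and $A(t)-A(t_0)\le nG$. By (3),
$$G\le h+\frac{A(t)-A(t_0)}{2n}\le h+\frac G2.$$
Thus $D(t)\le G\le2h$. Lemma A.1 gives $S\to\infty$.

**Part 3.** A perturbation of norm at most $R$ changes $d=z_1-z_n$ by at most $\sqrt2R$. So $\Delta z_1\ge e^{d-\sqrt2R}\Delta z_n$. Since $d(0)>\sqrt2R$, Lemma A.1 applies. ∎

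### A.6 Proof of Proposition 3.7

Let $G$ be the minibatch gradient with respect to $W$. By orthogonality, only the given context contributes to $G\phi$. Hence $G\phi=-\chi\|\phi\|^2g$ for some $\chi\in[0,\beta]$, with $\chi=0$ if the context is absent from the batch.

The induced logit perturbation $\rho G\phi/\|G\|$, taken to be zero if $G=0$, is a nonnegative multiple of $-g$ with norm at most $\rho\|\phi\|$. This is (2). The same formula at the perturbed weights gives the logit update $\eta\tilde\chi\|\phi\|^2\tilde g$ with $\tilde\chi\in[0,\beta]$. This is (1). ∎
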